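# Minimax Rates for LATE with a Many-Valued Second Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2023) uses a binary second instrument to estimate, at the $\sqrt N$ rate, the local average treatment effect (LATE) of an instrument that violates exclusion. This paper determines how far that result extends when the second instrument takes $J$ values of comparable probability. I keep Wang's assumptions and add bounded outcomes and fixed, sufficiently small lower bounds on overlap and relevance. The propensity of the first instrument is unknown. The minimax rate is $N^{-1/2}$ for $J\le N$, $J^{3/2}/N^{2}$ for $N\le J\le N^{5/4}$, and $J^{1/2}/N^{3/4}$ for $N^{5/4}\le J\le N^{3/2}$. Uniformly consistent estimation is possible if and only if $J=o(N^{3/2})$. The same arguments cover a second instrument that is unobserved but shared within each of $M$ independent groups. Groups of two do not identify the sign of LATE, groups of three give the minimax rate $M^{-1/4}$, and groups of four give $M^{-1/2}$. When the propensity is known, groups of two are enough and the consistency threshold rises to $N^2$.

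## 1 Introduction

The Wald ratio of Imbens and Angrist (1994) loses its causal meaning when the instrument $Z$ affects the outcome directly. Wang (2023) repairs this with a second instrument $W$, which changes the mix of compliance types but is independent of potential outcomes within each type. If average direct effects are the same for all types, a binary $W$ separates them from LATE, and a plug-in estimator converges at the $\sqrt N$ rate. That paper closes by asking what further instruments can add.

Further instruments weaken the relevance requirement, since they need only be relevant jointly. They also divide the sample into many cells. Twelve binary instruments already produce 4096 cells, and a site or family identifier produces a number that grows with the sample. The cells cannot simply be merged. The first instrument is as good as random only given $W$, so merging cells with different propensities introduces confounding. And since $W$ need not be monotone, nothing indicates which cells can be merged without averaging its relevance away.

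This paper finds the exact price of many cells. I maintain Wang's assumptions, with bounded outcomes and fixed, sufficiently small lower bounds on overlap and relevance. If $W$ takes $J$ values of comparable probability and the propensity of $Z$ is unknown, the minimax error has the following order.

| Number of values | Minimax rate |
|---|---|
| $2\le J\le N$ | $N^{-1/2}$ |
| $N\le J\le N^{5/4}$ | $J^{3/2}/N^{2}$ |
| $N^{5/4}\le J\le N^{3/2}$ | $J^{1/2}/N^{3/4}$ |
| $J\ge N^{3/2}$ | $1$ |

The $\sqrt N$ rate therefore extends from two values to as many values as there are observations, and no further. The upper and lower bounds match without logarithmic factors.

The two intermediate regimes reflect how many individuals must share a value of $W$ for the cell to be useful. A second result isolates this question. Suppose that $W$ is never observed, but individuals come in $M$ independent groups and are drawn independently given the group's value of $W$. Pairs do not identify even the sign of LATE. Triples identify LATE, with minimax rate $M^{-1/4}$. Quadruples restore the parametric rate.

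One example is an encouragement offered in many small clinics, at a rate that each clinic chooses and does not record. Another is a program offer that varies among siblings. If the clinic or family affects outcomes only through the compliance type, it can serve as the second instrument. The results say how many patients or siblings are needed.

### 1.1 Related Literature

The closest paper is Wang (2023), whose model and identifying equation I use. The same conditional independence appears in principal stratification, in Ding, Geng, Yan, and Zhou (2011), Jiang, Ding, and Geng (2016), and Jiang and Ding (2021). Yuan, Feller, and Miratrix (2019) apply a weaker version to multi-site trials. The identification arguments in this literature start from the type shares at each value of the auxiliary variable. Here those shares need not be estimable at any value. I am not aware of earlier minimax results for this problem.

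Zeng, Balakrishnan, Han, and Kennedy (2024) study average treatment effects under unconfoundedness with a $J$-valued covariate. Under effect homogeneity they obtain mean squared error of order $1/N+J/N^2$, which permits $J=o(N^2)$. LATE in Wang's model also does not vary across cells, so one might expect the same threshold. I show that it applies when the propensity is known and fails otherwise.

The many-instrument literature removes bias by multiplying terms from distinct observations (Angrist, Imbens, and Krueger, 1999), and my estimators do the same. Kolesár, Chetty, Friedman, Glaeser, and Imbens (2015) allow many direct effects under an orthogonality condition. For an excluded instrument, Boot and Nibbering (2024) require two individuals at each instrument value in every covariate cell. My four-person estimator uses that configuration. The three-person estimator is a reverse regression, an idea from the errors-in-variables literature (Frisch, 1934).

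The lower bounds compare mixtures with matching moments, as in Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), Wu and Yang (2016), and Zeng et al. (2024). What is new is the construction, in which the number of matched moments depends on how often the outcome enters them.

Section 2 describes the model and Section 3 states the rates. Section 4 constructs estimators that attain them. Section 5 treats a known propensity and Section 6 concludes. Proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects Model

Let $Z\in\{0,1\}$ be the first instrument, $D_z\in\{0,1\}$ the potential treatment, and $Y_{d,z}$ the potential outcome. The observed treatment and outcome are $D=D_Z$ and $Y=Y_{D,Z}$. The type $G$ is always taker (AT), complier (CP), or never taker (NT) according as $(D_0,D_1)$ equals $(1,1)$, $(0,1)$, or $(0,0)$. The first assumption is taken from Wang (2023), except that $W$ need not be binary.

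**Assumption 1 (Instruments $Z$ and $W$).**

(i) Direct effects: $E[Y_{d,1}-Y_{d,0}\mid G]=\rho_d$ for all types and $d\in\{0,1\}$.

(ii) Monotonicity: $D_1\ge D_0$.

(iii) Independence: $(Z,W)\perp Y_{d,z}\mid G$ for all $d,z$, and $Z\perp G\mid W$.

Write $a(w)$, $c(w)$, and $n(w)$ for the shares of AT, CP, and NT given $W=w$. Let $p=a+c$, $e(w)=\Pr(Z=1\mid W=w)$, and $\bar e=1-e$. I often omit the argument $W$. The relevance of $W$ is measured by
$$
\Delta_{\rm AT}=E[a^2]E[c^2]-E[ac]^2,\qquad \Delta_{\rm NT}=E[n^2]E[c^2]-E[nc]^2 .
$$

**Assumption 2 (Bounds).** For fixed $\varepsilon,\delta>0$:

(i) Outcomes: $Y_{d,z}\in[0,1]$.

(ii) Overlap: $\varepsilon\le e(W)\le1-\varepsilon$.

(iii) Relevance: $\Delta_{\rm AT}\ge\delta$ and $\Delta_{\rm NT}\ge\delta$.

For binary $W$,
$$\Delta_{\rm AT}=\Pr(W=0)\Pr(W=1)\{a(1)c(0)-a(0)c(1)\}^2,$$
and similarly for $\Delta_{\rm NT}$. Part (iii) is thus a quantitative form of Wang's relevance condition. No smoothness or ordering in $w$ is imposed.

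Let $\mathrm{LATE}_z=E[Y_{1,z}-Y_{0,z}\mid \mathrm{CP}]$ and
$$
\mathrm{LATE}=\Pr(Z=1)\,\mathrm{LATE}_1+\Pr(Z=0)\,\mathrm{LATE}_0. \tag{1}
$$
This is the quantity that Wang's estimator targets. It equals $E[Y_{1,Z}-Y_{0,Z}\mid\mathrm{CP}]$ when $\rho_1=\rho_0$ or $\Pr(Z=1\mid \mathrm{CP})=\Pr(Z=1)$. Otherwise the two use different weights. My lower bounds hold for both, and my upper bounds are for (1).

With $\mu_{G,z}=E[Y_{D_z,z}\mid G]$, Assumption 1(i) gives
$$
\begin{aligned}
\rho_1&=\mu_{\mathrm{AT},1}-\mu_{\mathrm{AT},0}, & \mathrm{LATE}_1&=\mu_{\mathrm{CP},1}-\mu_{\mathrm{CP},0}-\rho_0,\\
\rho_0&=\mu_{\mathrm{NT},1}-\mu_{\mathrm{NT},0}, & \mathrm{LATE}_0&=\mu_{\mathrm{CP},1}-\mu_{\mathrm{CP},0}-\rho_1 .
\end{aligned}\tag{2}
$$
By Assumption 1(ii)–(iii), $p(w)=E[D\mid Z=1,w]$, $a(w)=E[D\mid Z=0,w]$, and $\mu_{\mathrm{AT},0}=E[Y\mid Z=0,D=1]$. Moreover,
$$
g(w)\equiv E[YD\mid Z=1,w]=\mu_{\mathrm{CP},1}\,p(w)+\beta\,a(w),\qquad \beta\equiv\mu_{\mathrm{AT},1}-\mu_{\mathrm{CP},1}. \tag{3}
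$$
The coefficient $\beta$ measures selection between always takers and compliers.

Replacing $(Z,D)$ by $(1-Z,1-D)$ exchanges AT with NT and preserves both assumptions. This symmetry gives the corresponding formulas for $\mu_{\mathrm{NT},1}$, $\mu_{\mathrm{NT},0}$, and $\mu_{\mathrm{CP},0}$. The task therefore reduces to learning the two coefficients in (3).

## 3 Learning LATE with a Many-Valued Second Instrument

Throughout, $\theta$ denotes any one of $\mathrm{LATE}$, $\mathrm{LATE}_0$, $\mathrm{LATE}_1$, $\rho_0$, and $\rho_1$. The *minimax risk* is $\inf_{\hat\theta}\sup E|\hat\theta-\theta|$, where the infimum is over all estimators and the supremum is over all models satisfying the stated assumptions. Constants in $\lesssim$ and $\asymp$ depend only on $\varepsilon$, $\delta$, and, where relevant, the group size.

The lower bounds require
$$
\varepsilon\le 1/6,\qquad \delta\le\delta_0, \tag{4}
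$$
where $\delta_0>0$ is an absolute constant defined in Appendix A.2. The upper bounds hold for all $\varepsilon,\delta>0$.

First consider an i.i.d. sample $(Y_i,D_i,Z_i,W_i)_{i=1}^N$.

**Assumption 3 (Many values).** $W\in\{1,\dots,J\}$, and $\varepsilon/J\le\Pr(W=w)\le1/(\varepsilon J)$ for every $w$.

Define
$$
m_k=N\min\{1,N/J\}^{k-1}.
$$
This is the order of the expected number of disjoint $k$-tuples of observations that share a value of $W$.

**Theorem 1.** *Under Assumptions 1–3 and (4), for all $N\ge1$ and $J\ge2$, the minimax risk is of order*
$$
\min\{1,\ m_3^{-1/4},\ m_4^{-1/2}\}=
\begin{cases}
N^{-1/2}, & J\le N,\\
J^{3/2}/N^2, & N\le J\le N^{5/4},\\
J^{1/2}/N^{3/4}, & N^{5/4}\le J\le N^{3/2},\\
1,& J\ge N^{3/2}.
\end{cases}
$$
*The lower bound holds even if the outcome is binary and $W$ is known to be uniform.*

The $\sqrt N$ rate is thus attainable if and only if $J=O(N)$, and uniform consistency if and only if $J=o(N^{3/2})$. For $L$ binary second instruments whose combinations satisfy Assumption 3, the consistency condition is $\frac32\log_2N-L\to\infty$.

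Now consider a *grouped sample*. Each of $M$ independent groups draws $W$ from an unknown distribution on an arbitrary space. Its $k$ members are then drawn independently from the population given that value. The researcher observes group membership and each member's $(Y,D,Z)$, but not $W$.

**Theorem 2.** *Consider a grouped sample under Assumptions 1–2 and (4).*

*(i) If $k\le2$, LATE is not identified. There are three models with the same distribution of the data in which LATE is negative, zero, and positive.*

*(ii) If $k=3$, $\theta$ is point identified and the minimax risk is of order $M^{-1/4}$.*

*(iii) For each fixed $k\ge4$, the minimax risk is of order $M^{-1/2}$.*

Equation (3) explains these group sizes. The regressor $p$ is measured on individuals with $Z=1$ and the regressor $a$ on individuals with $Z=0$. Least squares needs the moments of $p^2$, $pa$, and $a^2$ under a common weight. Two individuals with $Z=1$ and two with $Z=0$ supply all of them, with weight $e^2\bar e^2$.

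A triple supplies the moment of $p^2$ with weight $e^2\bar e$, but cannot supply the moment of $a^2$ with that weight. One can avoid $a^2$ by moving $a$ to the left side of (3) and using $g$ as a regressor. This reverse regression needs only triples, but it degenerates as $\beta\to0$. The hardest models are therefore those with little selection, and the lower bound shows that no other method escapes this difficulty.

Theorem 1 reflects the choice between the two regressions. Quadruples are used more efficiently, but they become scarce faster than triples. The two rates cross at $J=N^{5/4}$.

## 4 Estimation

Fix a block size $k\in\{3,4\}$. In an i.i.d. sample, list the observations with each value of $W$ in their original order and cut the list into blocks of $k$, ignoring the remainder. Set $m=m_k$. In a grouped sample, the first $k$ members of each group form a block, and $m=M$.

For each individual define
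$$
U^p=ZD,\qquad U^g=ZDY,\qquad U^a=(1-Z)D .
$$
Their means given $W$ are $ep$, $eg$, and $\bar ea$. Number the members of a block $1,\dots,k$. For $f,f'\in\{p,g\}$, define
$$
\begin{aligned}
k=3:\quad & H_{ff'}=U_1^fU_2^{f'}(1-Z_3), && H_{fa}=U_1^fU_2^aZ_3;\\
k=4:\quad & H_{ff'}=U_1^fU_2^{f'}(1-Z_3)(1-Z_4), && H_{fa}=U_1^fU_2^aZ_3(1-Z_4), && H_{aa}=U_1^aU_2^aZ_3Z_4 .
\end{aligned}
$$
Each of these lies in $[0,1]$ and satisfies
$$
E[H_{ff'}\mid W]=e^2\bar e^{\,k-2}ff', \tag{5}
$$
where $f$ or $f'$ may now be $a$. Let $S_{ff'}=m^{-1}\sum_{\rm blocks}H_{ff'}$, and put
$$
\hat A=S_{pp}S_{gg}-S_{pg}^2,\qquad \hat B=S_{pp}S_{ga}-S_{pa}S_{pg},\qquad \hat\Gamma=S_{pp}S_{aa}-S_{pa}^2 .
$$
The last statistic is defined only for $k=4$.

Write $[x]$ for the projection of $x$ onto $[-1,1]$, and set $x/0=0$. The estimator of $\beta$ is
$$
\hat\beta=
\begin{cases}
[\hat B/\hat\Gamma], & k=4,\\
[\hat A/\hat B]\,\mathbf 1\{|\hat B|>m^{-1/4}\}, & k=3 .
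\end{cases}
$$
The three means on the treated side are estimated by
$$
\hat\mu_{\mathrm{CP},1}=\left[\frac{S_{pg}-\hat\beta S_{pa}}{S_{pp}}\right],\qquad
\hat\mu_{\mathrm{AT},1}=\hat\mu_{\mathrm{CP},1}+\hat\beta,\qquad
\hat\mu_{\mathrm{AT},0}=\frac{\sum_iY_i(1-Z_i)D_i}{\sum_i(1-Z_i)D_i}.
$$
The same formulas applied to $(Y,1-D,1-Z)$ estimate $\mu_{\mathrm{CP},0}$, $\mu_{\mathrm{NT},0}$, and $\mu_{\mathrm{NT},1}$. Substituting these estimates and the sample mean of $Z$ into (1)–(2) gives $\hat\theta$. The procedure uses neither $\varepsilon$ nor $\delta$.

**Proposition 1.** *Let Assumptions 1–2 hold and $m\ge1$. For an i.i.d. sample, also let Assumption 3 hold and $N\ge8$. Then $E|\hat\theta-\theta|\lesssim m^{-1/4}$ with blocks of three, and $E|\hat\theta-\theta|\lesssim m^{-1/2}$ with blocks of four.*

## 5 Extension

In a designed experiment the assignment probabilities may be on record. With a binary $W$, knowing them does not change the rate. With many values it does.

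**Proposition 2.** *Let Assumptions 1–2 and (4) hold, and suppose that $e(W)$ is known for every observation.*

*(i) For an i.i.d. sample under Assumption 3 with $J\ge2$, the minimax risk is of order $\min\{1,\ N^{-1/2}+\sqrt J/N\}$.*

*(ii) For a grouped sample, LATE is not identified when $k=1$, and the minimax risk is of order $M^{-1/2}$ for each fixed $k\ge2$.*

At $J=N^{3/2}$, for example, the minimax risk is of order $N^{-1/4}$ with a known propensity and does not vanish with an unknown one. Recording the propensity also halves the group size needed for the parametric rate.

## 6 Conclusion

This paper gives matching upper and lower bounds for estimating LATE with two imperfect instruments when the second one takes many values. Under the stated bounds and an unknown propensity, the $\sqrt N$ rate extends to $J=O(N)$ and consistency to $J=o(N^{3/2})$. Neither limit can be improved by any estimator. An unobserved second instrument can be used if three individuals share its value, and four are needed for a uniform parametric rate.

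The analysis holds relevance fixed and requires cells of comparable probability. It leaves open how the rates change when $\delta$ shrinks with the sample or when the cell probabilities are very unequal.

## A Appendix

### A.1 Proof of Proposition 1

**Step 1: the statistics estimate a common inner product.** I show that there is a weight $\omega(W)\asymp1$ such that, for every pair $ff'$ used by the estimator,
$$
E[S_{ff'}]=\langle f,f'\rangle\equiv E[\omega ff'],\qquad \operatorname{Var}(S_{ff'})\lesssim1/m. \tag{6}
$$
For a grouped sample this follows from (5), with $\omega=e^2\bar e^{\,k-2}$.

For an i.i.d. sample, let $N_w$ be the number of observations with $W=w$, and let $x=N\Pr(W=w)$. I first claim that
$$
E\lfloor N_w/k\rfloor\asymp\min\{x,x^k\}\asymp m_k/J. \tag{7}
$$
The upper bound holds because $\lfloor N_w/k\rfloor\le\min\{N_w,\binom{N_w}{k}\}$. For the lower bound, if $x\ge2k$, the expectation is at least $x/k-1\ge x/(2k)$. If $x<2k$, take $k$ disjoint subsamples of size $\lfloor N/k\rfloor\ge N/(2k)$. Each contains the value $w$ with probability at least $1-\exp(-x/(2k))\ge x/(4k)$, so the expectation is at least $(x/(4k))^k$. This proves (7).

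By (5) and (7), the first part of (6) holds with
$$
\omega(w)=\frac{E\lfloor N_w/k\rfloor}{m_k\Pr(W=w)}\,e(w)^2\bar e(w)^{k-2}\asymp1 .
$$

Let $T$ be the number of blocks, so that $E[T]\asymp m_k$. Given $W_1,\dots,W_N$, the blocks are independent, and the conditional variance of $\sum H_{ff'}$ is at most $T$. Its conditional mean is $F=\sum_w\lfloor N_w/k\rfloor\psi(w)$, where $\psi\in[0,1]$ is the right side of (5).

Let $F_i$ be $F$ computed without observation $i$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) states that $\operatorname{Var}(F)\le\sum_iE(F-F_i)^2$. Here $|F-F_i|\le1$, and $F=F_i$ unless $k$ divides $N_{W_i}$. At most $kT$ observations have that property. Hence $\operatorname{Var}(\sum H_{ff'})\le(k+1)E[T]$, which completes (6).

**Step 2: population identities.** Let $A$, $B$, and $\Gamma$ be $\hat A$, $\hat B$, and $\hat\Gamma$ with each $S_{ff'}$ replaced by $\langle f,f'\rangle$. The number $\Gamma$ is well defined for both block sizes. Substituting (3) gives
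$$
B=\beta\Gamma,\qquad A=\beta^2\Gamma=\beta B,\qquad \mu_{\mathrm{CP},1}=\frac{\langle p,g\rangle-\beta\langle p,a\rangle}{\langle p,p\rangle}. \tag{8}
$$
Let $W'$ be an independent copy of $W$. Since $p=a+c$,
$$
\Gamma=\tfrac12E\big[\omega(W)\omega(W')\{a(W)c(W')-a(W')c(W)\}^2\big]\gtrsim\Delta_{\rm AT}\ge\delta .
$$
Also $\langle p,p\rangle\ge\Gamma/\langle a,a\rangle\gtrsim1$.

The statistics $\hat A$, $\hat B$, and $\hat\Gamma$ are quadratic in the $S_{ff'}$, whose means are bounded. By (6) and $m\ge1$, each that is defined has mean absolute error $\lesssim m^{-1/2}$.

**Step 3: the ratios.** If $y>0$ and $|x/y|\le1$, then
$$
\big|[\hat x/\hat y]-x/y\big|\le4(|\hat x-x|+|\hat y-y|)/y. \tag{9}
$$
When $|\hat y-y|\ge y/2$, this holds because the left side is at most 2. Otherwise it follows from $\hat x/\hat y-x/y=\{(\hat x-x)-(x/y)(\hat y-y)\}/\hat y$. Since $|\beta|\le1$, (8) and (9) give $E|\hat\beta-\beta|\lesssim m^{-1/2}$ for $k=4$.

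For $k=3$ there are two cases. If $|\hat B|>m^{-1/4}$, then $A=\beta B$ implies
$$
|\hat\beta-\beta|\le m^{1/4}|\hat A-\beta\hat B|\le m^{1/4}(|\hat A-A|+|\hat B-B|).
$$
If $|\hat B|\le m^{-1/4}$, then
$$
|\hat\beta-\beta|=|B|/\Gamma\le(m^{-1/4}+|\hat B-B|)/\Gamma .
$$
Taking expectations gives $E|\hat\beta-\beta|\lesssim m^{-1/4}$.

By (6), (8), and (9), the errors of $\hat\mu_{\mathrm{CP},1}$ and $\hat\mu_{\mathrm{AT},1}$ satisfy the same bound as that of $\hat\beta$. Since $E[(1-Z)D]=E[\bar ea]\ge\varepsilon E[a^2]\ge\varepsilon\delta$, inequality (9) bounds the mean absolute error of $\hat\mu_{\mathrm{AT},0}$ by a multiple of $m^{-1/2}$. The sample mean of $Z$ satisfies the same bound, and the other three means follow by symmetry. All the estimates are bounded, so (1)–(2) give the result. ∎

### A.2 The Least Favorable Models

**Outcomes.** Fix $0<t\le1/8$ and $|h|\le1$. Let $V$ be uniform on $[0,1]$ and independent of $(G,Z,W)$. Each $Y_{d,z}$ is the indicator that $V$ is below the corresponding entry of this table.

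| Type | $Y_{1,1}$ | $Y_{1,0}$ | $Y_{0,1}$ and $Y_{0,0}$ |
|---|---|---|---|
| AT | $\frac12+t-th$ | $\frac12+t$ | $\frac12$ |
| CP | $\frac12+th$ | $\frac12+2th$ | $\frac12$ |
| NT | $\frac12$ | $\frac12+th$ | $\frac12$ |

All entries lie in $[1/4,3/4]$. Draw $G$ and $Z$ independently given $W$. Assumption 1 then holds for any shares and propensity, with
$$
\rho_1=-th,\qquad\rho_0=0,\qquad \mathrm{LATE}_1=th,\qquad \mathrm{LATE}_0=2th. \tag{10}
$$
At $h=0$, the first instrument satisfies exclusion and the treatment has no effect on compliers. At $h>0$, $|\rho_1|$ and every weighted average of $\mathrm{LATE}_0$ and $\mathrm{LATE}_1$ are at least $th$. Lower bounds for $\rho_0$ follow from those for $\rho_1$ by the symmetry in Section 2, so I do not treat $\rho_0$ separately.

**Cells.** Describe a value of $W$ by $\xi=(e,a,u)$, where $u=c-a$. Thus $p=2a+u$ and $n=1-p$. Let $\Xi$ be the grid of 125 points with
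$$
e\in\tfrac16\{1,\dots,5\},\qquad a\in\tfrac13+\tfrac1{16}\{0,\pm1,\pm2\},\qquad u\in\tfrac1{90}\{0,\pm1,\pm2\}.
$$
All three shares exceed $1/20$ on $\Xi$.

Neither $a/c$ nor $n/c$ is constant on the grid. Hence there is an absolute constant $\delta_0>0$ such that $\Delta_{\rm AT},\Delta_{\rm NT}\ge\delta_0$ whenever each of the 25 values of $(a,u)$ has probability at least $1/1000$. I choose $\delta_0\le1/1152$, which also covers the design in Lemma 5.

Put $\mathbf x=(e,\,ep,\,\bar ea)$ and $v_h=e(a+hu)$. Given $\xi$, one individual's data have the following distribution, where the upper sign is for $Y=1$ and the lower sign for $Y=0$:
$$
\begin{aligned}
(Z,D)=(1,1):&\quad \tfrac12ep\pm t\,v_h, & (Z,D)=(1,0):&\quad\tfrac12(e-ep),\\
(Z,D)=(0,1):&\quad(\tfrac12\pm t)\,\bar ea, & (Z,D)=(0,0):&\quad\tfrac12(1-e-\bar ea).
\end{aligned}\tag{11}
$$
Each of the eight probabilities is at least $1/480$. Each is an affine function of $\mathbf x$ that takes values in $[0,1]$ and does not depend on $h$, plus possibly $\pm tv_h$.

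Define a distribution on $\Xi$ by
$$
\Pi_0(e,a,u)=\tfrac1{125}\big\{1+360\,\chi(e)\,(a-\tfrac13)\,u\big\},\qquad\chi(e)=\tfrac{37}{90}-e .
$$
The masses sum to one. They are at least $1/250$, because $|\chi|<1/2$ and $|360(a-\frac13)u|\le1$.

**Lemma 1.** *For every affine function $\psi$ of $\mathbf x$, $\int e\bar e\,u\,\psi\,d\Pi_0=0$.*

*Proof.* Under $\Pi_0$ the propensity is uniform on its five values, and
$$
E[u\mid e]=0,\qquad E[u^2\mid e]=\tfrac1{4050},\qquad E[au\mid e]=\tfrac{\chi(e)}{1440}.
$$
The first identity covers $\psi=1$ and $\psi=e$. Summing over the five propensities gives
$$
E[e\bar e^2]=E[e^2\bar e]=\tfrac{630}{6480},\qquad E[e^2\bar e^2]=\tfrac{259}{6480},\qquad E[e^3\bar e]=\tfrac{371}{6480}.
$$
Since $\frac{37}{90}\cdot630=259$, it follows that $E[e\bar e^2\chi]=0$ and $E[e^2\bar e\chi]=-112/6480$. The first of these covers $\psi=\bar ea$. For $\psi=ep$, the integral is
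$$
E[e^2\bar e(2au+u^2)]=\tfrac1{6480}\left(-\tfrac{112}{720}+\tfrac{630}{4050}\right)=0. \qquad∎
$$

The next lemma changes the distribution of cells so as to conceal the change in $h$.

**Lemma 2.** *There are absolute constants $h_0\in(0,1]$ and $C_0$ such that, for each $|h|\le h_0$, some distribution $\Pi_h$ on $\Xi$ has all masses at least $1/500$, satisfies $\|\Pi_h-\Pi_0\|_1\le C_0|h|$, and satisfies*
$$
\int\varphi(\mathbf x)\,v_h^{\,r}\,d\Pi_h=\int\varphi(\mathbf x)\,v_0^{\,r}\,d\Pi_0 \tag{12}
$$
*for every polynomial $\varphi$ and integer $r\ge0$ with $\deg\varphi+2r\le4$.*

*Proof.* Let $\mathcal V$ be the space of functions on $\Xi$ that are polynomials of degree at most four in $\mathbf x$. Consider the seven functions
$$
f^h_{ij}=v_h\,(ep)^i(\bar ea)^j\quad(i,j\ge0,\ i+j\le2),\qquad f^h_*=v_h^2 .
$$

I claim that at $h=0$ they are linearly independent modulo $\mathcal V$. Suppose that $\sum\alpha_{ij}f^0_{ij}+\alpha_*f^0_*$ agrees on $\Xi$ with an element of $\mathcal V$. Both sides have degree at most four in each of $e$, $a$, and $u$, and $\Xi$ has five values in each coordinate. The two sides therefore agree as polynomials in $(e,p,a)$.

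In an element of $\mathcal V$, the coefficient of $p^ia^{j+1}$ is a polynomial in $e$ divisible by $\bar e^{\,j+1}$. In the linear combination, this coefficient is $\alpha_{ij}e^{i+1}\bar e^{\,j}$ when $(i,j)\ne(0,1)$. This forces $\alpha_{ij}=0$. The coefficient of $a^2$ is $\alpha_{01}e\bar e+\alpha_*e^2$, which is divisible by $\bar e^2$ only if $\alpha_*=\alpha_{01}=0$. The claim follows.

Let $L_h$ be the matrix with columns indexed by $\Xi$ whose rows are a fixed basis of $\mathcal V$ and the seven functions. Its entries are polynomials in $h$, and $L_0$ has full row rank. For small $|h|$, define
$$
\Pi_h=\Pi_0+L_h^{\top}(L_hL_h^{\top})^{-1}(L_0-L_h)\Pi_0 .
$$
Then $L_h\Pi_h=L_0\Pi_0$ and $\|\Pi_h-\Pi_0\|_1\le C_0|h|$. The total mass is one because $1\in\mathcal V$, and all masses are at least $1/500$ if $h_0$ is small enough. This proves (12) for $r=0$, for $r=2$, and for $r=1$ with $\varphi=(ep)^i(\bar ea)^j$.

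Every polynomial of degree at most two in $\mathbf x$ is a combination of these monomials and a function $\bar e\psi$ with $\psi$ affine. It remains to treat $r=1$ and $\varphi=\bar e\psi$. The functions
$$
e\bar ea=e\cdot(\bar ea),\qquad e\bar eu=(1-e)\cdot(ep)-2e\cdot(\bar ea)
$$
are quadratic in $\mathbf x$, so $\bar e\psi v_h\in\mathcal V$. By the case $r=0$,
$$
\int\bar e\psi v_h\,d\Pi_h=\int\bar e\psi v_h\,d\Pi_0=\int\bar e\psi v_0\,d\Pi_0+h\int e\bar eu\psi\,d\Pi_0 .
$$
The last term vanishes by Lemma 1. ∎

Let $Q_h^k$ be the distribution of the data of $k$ individuals who share one draw of $\xi$ from $\Pi_h$. Write KL for the Kullback–Leibler divergence.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for $|h|\le h_0$ and $0<t\le1/8$, $Q_h^k=Q_0^k$ when $k\le2$, and*
$$
\mathrm{KL}(Q_h^k\,\|\,Q_0^k)\le C_1^k\,h^2\,t^{2\max\{5-k,\,0\}}\qquad\text{when }k\ge3 .
$$

*Proof.* Fix one of the $8^k$ data configurations and multiply out the factors in (11). Its probability is
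$$
\sum_{r=0}^kt^r\int\varphi_r(\mathbf x)\,v_h^{\,r}\,d\Pi_h,
$$
where $\varphi_r$ does not depend on $h$, has degree at most $k-r$, and satisfies $|\varphi_r|\le\binom kr$ on $\Xi$.

By Lemma 2, the term of order $r$ does not depend on $h$ when $k+r\le4$. For $k\le2$ this covers every term. Since $|v_h|\le1$ and $|v_h-v_0|\le|h|$, any other term differs from its value at $h=0$ by at most $t^r\binom kr(C_0+r)|h|$. The two probabilities therefore differ by at most
$$
2^k(C_0+k)\,|h|\,t^{\max\{5-k,\,0\}} .
$$
Every configuration has probability at least $480^{-k}$. Bounding KL by the $\chi^2$ divergence proves the lemma. ∎

The last two lemmas are standard testing arguments.

**Lemma 4.** *Consider two priors on models, each giving probability at least $7/8$ to the class of interest. Suppose that $\theta=0$ under the first and $|\theta|\ge s$ under the second. If the two induced distributions of the data have KL divergence at most $1/2$, the minimax risk is at least $s/16$.*

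*Proof.* By Pinsker's inequality, the total variation distance is at most $1/2$. The two error probabilities of the test $\mathbf 1\{|\hat\theta|>s/2\}$ thus sum to at least $1/2$. Models outside the class contribute at most $1/4$ to this sum. Some model in the class therefore has error probability at least $1/8$, and an error implies $|\hat\theta-\theta|\ge s/2$. ∎

**Lemma 5.** *Under (4), with a total of $N$ individuals, the minimax risk is $\gtrsim N^{-1/2}$ in both sampling designs, even if $e\equiv1/2$ is known.*

*Proof.* Let $W$ be uniform on $J\ge2$ values, taking $J=2$ for a grouped sample. Set $(a,c,n)=(\frac12,\frac14,\frac14)$ on $\lfloor J/2\rfloor$ values and $(\frac14,\frac12,\frac14)$ on the others. Then $\Delta_{\rm AT},\Delta_{\rm NT}\ge1/1152$.

Use the outcome table with $t=1/8$, and compare $h=0$ with $h=N^{-1/2}$. Even if $W$ and $G$ are revealed, each individual contributes at most $\frac{16}3(th)^2=1/(12N)$ to the KL divergence. Apply Lemma 4 and (10). ∎

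### A.3 Proof of Theorem 1

**Upper bound.** Apply Proposition 1 with blocks of four when $J\le N^{5/4}$ and blocks of three when $N^{5/4}<J\le N^{3/2}$. In both cases $m\ge1$. When $J>N^{3/2}$ or $N<8$, the estimator $\hat\theta=0$ suffices.

**Lower bound.** Lemma 5 covers $J\le N$. It also covers $N<J<J_0$ for any absolute constant $J_0$, because $N$ is then bounded. Suppose that $J>N$ and $J\ge J_0$, and put $\lambda=N/J$, so that $m_k=J\lambda^k$.

Let $W$ be uniform, and draw the cells $\xi_1,\dots,\xi_J$ independently from $\Pi_h$. This defines a prior on models. Choose $J_0$ so that, with probability at least $7/8$, every point of $\Xi$ occupies at least a fraction $1/1000$ of the cells. Hoeffding's inequality provides such a $J_0$ uniformly in $|h|\le h_0$. On this event the model satisfies Assumptions 1–3.

Given $W_1,\dots,W_N$, and after integrating over the prior, the data in different cells are independent with distributions $Q_h^{N_w}$. The distribution of $W_1,\dots,W_N$ does not depend on $h$, and $\Pr(N_w=k)\le\lambda^k/k!$. By Lemma 3, the divergence between the data distributions at $h$ and at $0$ is
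$$
\mathrm{KL}\le J\sum_{k\ge3}\frac{\lambda^k}{k!}\,C_1^k\,h^2\,t^{2\max\{5-k,\,0\}}\le C_2\,h^2\,(m_3t^4+m_4t^2+m_5), \tag{13}
$$
where $C_2=\exp(C_1)$. Let $\gamma=\min\{h_0,(6C_2)^{-1/2}\}$.

*Case $N<J\le N^{5/4}$.* Here $m_5\ge1$. Take
$$
t=\sqrt\lambda/8,\qquad h=\gamma\,m_5^{-1/2}.
$$
Each of the three terms in parentheses in (13) is at most $m_5$, so $\mathrm{KL}\le1/2$. The separation in (10) is $th=\gamma\,m_4^{-1/2}/8$.

*Case $J>N^{5/4}$.* Here $m_5<1$. Take
$$
t=\min\{1,m_3^{-1/4}\}/8,\qquad h=\gamma .
$$
Then $m_3t^4\le1$. Since $m_4^2=m_3m_5$, also $m_4t^2\le m_5^{1/2}\le1$. Again $\mathrm{KL}\le1/2$, and the separation is $th=\gamma\min\{1,m_3^{-1/4}\}/8$.

In both cases Lemma 4 gives the stated lower bound. All the models used have binary outcomes and uniform $W$. ∎

### A.4 Proof of Theorem 2

For the negative results, let $W=\xi$ have distribution $\Pi_h$. This model satisfies Assumptions 1–2, and the data of one group have distribution $Q_h^k$.

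(i) Take $t=1/8$ and $h\in\{-h_0,0,h_0\}$. By Lemma 3, the three models give the same distribution of the data when $k\le2$. By (10), their LATEs are negative, zero, and positive.

(ii) The distribution of a triple determines $A$, $B$, $\langle p,p\rangle$, $\langle p,a\rangle$, and $\langle p,g\rangle$. By (8) and $\Gamma>0$, $\beta=A/B$ if $B\ne0$ and $\beta=0$ otherwise. Then (8) identifies $\mu_{\mathrm{CP},1}$ and hence $\mu_{\mathrm{AT},1}$. Symmetry and (1)–(2) identify $\theta$.

The upper bound is Proposition 1. For the lower bound, take $t=M^{-1/4}/8$ and $h=\min\{h_0,(2C_1^3)^{-1/2}\}$. By Lemma 3, the divergence between the two samples is at most $MC_1^3h^2t^4\le1/2$. The separation is $th\asymp M^{-1/4}$, and Lemma 4 applies.

(iii) Combine Proposition 1 with Lemma 5. ∎

### A.5 Proof of Proposition 2

**Upper bounds.** Put $\tilde U^p=U^p/e$, $\tilde U^g=U^g/e$, and $\tilde U^a=U^a/\bar e$. Use blocks of two, with $H_{ff'}=\tilde U_1^f\tilde U_2^{f'}$ for all $f,f'\in\{p,g,a\}$. These statistics are bounded by $\varepsilon^{-2}$ and have conditional means $ff'$.

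Step 1 of Appendix A.1 gives (6), with $m=m_2$ or $m=M$. Since $S_{aa}$ is available, Steps 2–3 apply to $\hat\beta=[\hat B/\hat\Gamma]$ and give risk $\lesssim m^{-1/2}$ when $m\ge1$. When $m<1$ or $N<8$, use $\hat\theta=0$. Finally, $m_2^{-1/2}\asymp N^{-1/2}+\sqrt J/N$.

**Lower bounds.** Lemma 5 covers grouped samples with $k\ge2$, and i.i.d. samples with $J\le N$ or bounded $J$.

For the remaining cases, set $e\equiv1/2$ and $t=1/8$. For every $h$, let $(a,u)$ be uniform on its 25 values. Since $E[u]=0$, (11) shows that the distribution of one individual's data does not depend on $h$. Together with (10), this proves nonidentification for $k=1$.

For $k\ge2$, the expansion in the proof of Lemma 3 bounds the divergence for $k$ individuals by $C_1^kh^2$, after enlarging $C_1$ if necessary. For $J>N$ and $J$ large, draw the $J$ cells independently as in Appendix A.3. The resulting model satisfies the assumptions with probability at least $7/8$, and the calculation in (13) gives $\mathrm{KL}\le C_2m_2h^2$. Taking $h=\gamma\min\{1,m_2^{-1/2}\}$ and applying Lemma 4 completes the proof. ∎
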